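\documentclass{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsfonts,amssymb,amsmath,enumitem}

\newcommand{\naw}[1]{{\langle #1\rangle}}
\newcommand{\set}[1]{\{#1\}}
\newcommand{\ehsre}{EHS\textsuperscript{RE}}
\newcommand{\ctlks}{CTLK\textsuperscript{*}}
\newcommand{\Var}{\mathit{Var}}
\newcommand{\Ag}{\mathit{Ag}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\op}[1]{\mathsf{#1}}
\newcommand{\first}{\mathit{first}}
\newcommand{\last}{\mathit{last}}
\newcommand{\init}{\mathit{init}}
\newcommand{\sh}{\mathit{sh}}
\newcommand{\free}{\mathit{free}}
\newcommand{\more}{\mathit{more}}
\newcommand{\ok}{\mathit{ok}}
\newcommand{\bad}{\mathit{bad}}
\newcommand{\lost}{\mathit{lost}}

\begin{document}
\title{Liveness in Epistemic Halpern--Shoham Logic with Regular Expressions: A Trichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}
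\institute{}
\maketitle

\begin{abstract}
The logic \ehsre{} of Lomuscio and Michaliszyn is evaluated on finite
intervals, and its authors note that it cannot express $\op{AF}p$. We
determine how far this limitation goes on finite systems without deadlocks.
For an $\omega$-regular language $\cL$, the property ``all traces are in
$\cL$'' is definable exactly when $\cL$ is a safety language. The answer
changes if we add one \emph{bystander}: a fixed finite-state agent that
neither observes nor influences the system, and whose states formulas may
mention. If the bystander has at most one cycle in each strongly connected
component, the definable languages are exactly those of deterministic B\"uchi
automata. With any other bystander, such as one that tosses a coin, all
$\omega$-regular languages are definable. No bystander makes $\op{EXAF}p$
definable. In contrast, all of CTL* with observational knowledge becomes
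definable if we add an agent that receives the system's state over a channel
that may lose or detectably corrupt it.
\end{abstract}

\section{Introduction}

Specifications used in model checking combine safety requirements, which are
refuted by finite behaviours, with liveness and fairness requirements, which
concern infinite ones. The interval temporal logic HS of Halpern and
Shoham~\cite{HS91}, when used for model checking, is evaluated on finite
stretches of computations. One therefore expects requirements of the second
kind to be out of its reach. We examine this expectation in the presence of
epistemic modalities.

\textbf{The logic \ehsre{}.} Lomuscio and Michaliszyn combined HS with
knowledge~\cite{LM13,LM14} and then with regular expressions~\cite{LM15}.
Their logic \ehsre{} has regular expressions as atoms. An agent considers two
intervals indistinguishable if it passes through the same sequence of local
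states in both. Section~4 of~\cite{LM15} compares this logic with
point-based ones. It states, without proof, that $\op{AF}p$ is not
expressible, on the grounds that intervals are finite.

The statement is correct, but finiteness of intervals does not by itself
explain it. Suppose that some agent $h$ has only one local state, as the
environment does in the running example of~\cite{LM15}. Then $K_h$ ranges
over all intervals of the current length. If $\init$ says that an interval
starts at time $0$, the formula
\[
 \naw{A}\,K_h(\init\Rightarrow \Sigma^*\,p\,\Sigma^*)
\]
says that, for some $n$, every initial path of length $n$ meets $p$. By
K\"onig's lemma this is $\op{AF}p$. So an agent that knows nothing about a
system can increase what the logic says about it. We ask how large this
increase can be.

\textbf{Contribution.} We work with finite systems without deadlocks. A
\emph{bystander} is a finite-state agent that runs in lockstep with the
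system and never interacts with it. Its states may be mentioned in formulas.
It is \emph{flat} if each of its strongly connected components contains at
most one cycle. For every bystander, Theorem~\ref{t:tri} identifies the
$\omega$-regular languages $\cL$ for which a single formula says, over all
systems, that every trace is in $\cL$.

\begin{center}
\begin{tabular}{l@{\quad}l@{\quad}l@{\quad}l}
\hline
Bystander & Definable languages & Definable & Not definable\\
\hline
none & safety & $\op{AG}p$ & $\op{AF}p$\\
flat & deterministic B\"uchi & $\op{AGF}p$ & $\op{AFG}p$\\
not flat & all $\omega$-regular & $\op{A}(\op{GF}p\Rightarrow\op{GF}q)$ & \\
\hline
\end{tabular}
\end{center}

The lower bounds hold for the full logic, including the backward modalities
and common knowledge. The defining formulas use only the knowledge of the
bystander and never nest it. In particular, strong fairness can be expressed
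with finite intervals once there is an agent that tosses a coin.

We also consider branching time. No bystander suffices for the CTL formula
$\op{EXAF}p$ (Theorem~\ref{t:ctl}). However, an agent that listens to the
system over a faulty channel suffices for all of \ctlks{} with observational
knowledge (Theorem~\ref{t:listener}).

\textbf{Related work.} The closest work is that of Bozzelli et
al.~\cite{BMMPS19}, on HS without knowledge or regular expressions. They show
that HS on computation trees is equivalent to finitary CTL*, and that HS with
branching past is incomparable with LTL, CTL and CTL*. In particular,
$\op{AF}p$ is expressible in neither variant. The first row of our table
extends this separation to \ehsre{} and makes it a characterisation. We know
of no earlier counterpart of the other two rows for interval logics. Later
work on regular labellings~\cite{BMMP20,MW19} concerns decidability and
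complexity, on which our results do not depend.

Blind agents are known to give access to the levels of a computation
tree~\cite{BMP15}, and Chatterjee and Doyen~\cite{CD16} study an extension of
CTL that quantifies over levels. Kupferman and Vardi~\cite{KV05} show that the
deterministic B\"uchi languages are the linear-time properties definable in
the alternation-free $\mu$-calculus. Our second row yields the same class for
a different logic, as Theorem~\ref{t:ctl} shows.

Liveness can be reduced to safety by adding a component that stores a state of
the system~\cite{BAS02}. A bystander, in contrast, is independent of the
system and of its size. Our formula for the third row adapts the idea of
eventually merging runs, which comes from the determinisation and
semi-determinisation of B\"uchi automata~\cite{McN66,CY95}. Here it has to be
carried out by one formula, with no bound on the number of states and no
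access to them.

\section{Interpreted systems with bystanders}

Fix a finite set of agents $\Ag$ containing $0$ and a finite set of variables
$\Var$ containing $p$. Let $\Sigma=2^{\Var}$. We present the point-based
interpreted systems of~\cite{LM15} by their global transition graphs.

\begin{definition}
A \emph{system} is a tuple $IS=(G,g_0,\to,\lambda)$. Here
$G\subseteq\prod_{i\in\Ag}L_i$ is a finite set of \emph{configurations},
$L_i$ is the set of local states of agent $i$, ${\to}\subseteq G^2$, and
$\lambda:G\to\Sigma$. Every configuration is reachable from $g_0$ and has a
successor.
\end{definition}

Every such graph is generated by local protocols and transitions in the sense
of~\cite{LM15}. Indeed, take the edges as actions and allow them all. Let
agent $i$ move from $l$ to $l'$ exactly when all agents choose the same edge
and the $i$-components of its endpoints are $l$ and $l'$.

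A path is \emph{initial} if it starts in $g_0$. A \emph{run} is an infinite
initial path, and its \emph{trace} is its image under $\lambda$.

\begin{definition}
A \emph{bystander} is a finite directed graph $H=(V,v_0,\to)$ in which every
vertex is reachable from $v_0$ and has a successor. It is \emph{flat} if every
vertex has at most one successor in its own strongly connected component.

The system $IS\times H$ consists of the pairs reachable from $(g_0,v_0)$,
where $(g,v)\to(g',v')$ iff $g\to g'$ and $v\to v'$. In $(g,v)$ the old agents
and variables are interpreted as in $g$. A new agent $h$ has local state $v$,
and new variables identify $v$.
\end{definition}

The \emph{$H$-track} of a path of $IS\times H$ is its projection to $V$.

\begin{example}
A single vertex with a loop is a blind agent. A cycle is a modular clock. Both
are flat, and so is an agent that rings a bell at most once, at a time of its
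choice. The graph with two vertices and all four edges tosses a coin at every
step. It is not flat.
\end{example}

We also consider an agent that receives reports on the system. As in the
sequence transmission problem~\cite{HZ92}, a report may be delivered,
detectably corrupted, or lost.

\begin{definition}
The system $IS^\ell$ consists of the pairs $(g,c)\in G\times\set{\ok,\bad,\lost}$
reachable from $(g_0,\lost)$, where $(g,c)\to(g',c')$ iff $g\to g'$. The old
agents and variables are interpreted as in $g$, and new variables identify
$c$. A new agent $\ell$, the \emph{listener}, has local state $g$ if $c=\ok$
and local state $c$ otherwise.
\end{definition}

\section{The logic \ehsre{}}

An \emph{interval} is an initial path $g_0\dots g_k$ together with an index
$j\le k$. Its \emph{history} is $g_0\dots g_{j-1}$ and its \emph{body} is
$g_j\dots g_k$. It is a \emph{point} if $j=k$. We write $I\sim_iI'$ if the
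bodies of $I$ and $I'$ give the same sequence of local states of agent $i$.
For a non-empty group $\Gamma$, the relation $\sim_\Gamma$ is the transitive
closure of $\bigcup_{i\in\Gamma}\sim_i$.

\begin{definition}[\cite{LM15}]
The formulas of \ehsre{} are given by
\[
\varphi::=pi\mid r\mid\neg\varphi\mid\varphi\wedge\varphi\mid K_i\varphi\mid
C_\Gamma\varphi\mid\naw{X}\varphi ,
\]
where $r$ is a regular expression over valuations and
$X\in\set{B,E,\bar B,\bar E}$. The atom $pi$ holds at points, and $r$ holds if
the sequence of valuations of the body matches $r$. The modalities $K_i$ and
$C_\Gamma$ quantify universally along $\sim_i$ and $\sim_\Gamma$. The formula
$\naw{X}\varphi$ holds if $\varphi$ holds at some interval obtained by
shortening the path ($B$), prolonging the path ($\bar B$), increasing $j$
($E$), or decreasing $j$ ($\bar E$). We write $IS\models\varphi$ if $\varphi$
holds at the point with $j=k=0$.
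\end{definition}

An interval obtained from $I$ by prolonging its path is an \emph{extension} of
$I$. We write $\hat K_i$ and $[X]$ for the duals of $K_i$ and $\naw{X}$, and
put
\[
\begin{array}{l@{\qquad}l}
\naw{X}^=\varphi=\varphi\vee\naw{X}\varphi, &
[X]^=\varphi=\varphi\wedge[X]\varphi,\\[2pt]
\first(\varphi)=\naw{B}^=(pi\wedge\varphi), &
\last(\varphi)=\naw{E}^=(pi\wedge\varphi),\\[2pt]
\naw{A}\varphi=\last(\naw{\bar B}^=\varphi), &
\naw{\bar A}\varphi=\first(\naw{\bar E}^=\varphi),\\[2pt]
\naw{N}\varphi=\naw{A}(\Sigma\Sigma\wedge\naw{A}\varphi), &
\naw{\bar N}\varphi=\naw{\bar A}(\Sigma\Sigma\wedge\naw{\bar A}\varphi),
\end{array}
\]
and $\init=[\bar E]\bot$. The remaining modalities of~\cite{LM15}, namely $D$,
$L$, $O$ and their inverses, are also definable from our four~\cite{Ven90}.
Inside a regular expression, a variable stands for the sum of the valuations
containing it. Over $IS\times H$ and $IS^\ell$, formulas may use the new agent
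and the new variables. An expression over $\Sigma$ ignores the latter.

\section{Expressive power}

\begin{definition}
A property of systems is \emph{definable} if there is a formula $\varphi$ such
that, for every system $IS$, the property holds in $IS$ iff
$IS\models\varphi$. It is \emph{definable with} a bystander $H$ if the same is
true with $IS\times H\models\varphi$ in place of $IS\models\varphi$.
\end{definition}

For $\cL\subseteq\Sigma^\omega$, let $\op{A}\cL$ be the property that all
traces belong to $\cL$. Recall that $\cL$ is a \emph{safety} language if every
word outside $\cL$ has a prefix with no continuation in $\cL$.

\begin{theorem}\label{t:tri}
Let $\cL\subseteq\Sigma^\omega$ be $\omega$-regular and let $H$ be a bystander.
\begin{enumerate}[label=(\alph*)]
\item $\op{A}\cL$ is definable iff $\cL$ is a safety language.
\item If $H$ is flat, then $\op{A}\cL$ is definable with $H$ iff $\cL$ is
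recognised by a deterministic B\"uchi automaton.
\item If $H$ is not flat, then $\op{A}\cL$ is definable with $H$.
\end{enumerate}
The defining formulas can be chosen so that $K_h$ is not nested and no other
epistemic modality occurs.
\end{theorem}

For (c), we use the choices of the bystander to write down a finite set of
times. The modality $\hat K_h$ keeps this set and replaces the path of the
system. It can thus ask whether some path is accepting at all the listed
times. The difficulty is to pass from finite sets to an infinite one, since a
careless choice of the next time may rule out all later ones. We define which
choices cost nothing in the long run. In a finite system with an accepting
run, such choices can be made forever after a suitable start.

For the lower bounds we build systems that can repeat an event any number of
times up to a large bound. One further edge allows infinitely many
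repetitions, and we show that no formula always notices it. In (b) the
repetitions must be far apart, and a formula may be able to measure their
distance against other parts of the system. We therefore add components on
ever larger scales, one for each occurrence of $K_h$. The proofs are in
Appendices~\ref{a:upper} and~\ref{a:lower}.

The same method shows that (c) does not extend to branching time.

\begin{theorem}\label{t:ctl}
There is no bystander with which the CTL property $\op{EXAF}p$ is definable.
\end{theorem}

Intuitively, $K_h$ forgets the configuration at which a subformula is being
evaluated. A listener can remember it. Below, \ctlks{} is CTL* extended with
the state formulas $K_i\theta$ and $C_\Gamma\theta$ for agents of $\Ag$. Their
semantics is observational: $K_i$ ranges over the configurations with the same
local state of $i$.

\begin{theorem}\label{t:listener}
For every \ctlks{} state formula $\theta$ there is an \ehsre{} formula
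$\theta^\sharp$ such that, for every system $IS$, we have $IS\models\theta$ iff
$IS^\ell\models\theta^\sharp$.
\end{theorem}

One delivered report fixes the current configuration, and the two kinds of
failure then serve as a coin. The proof is in Appendix~\ref{a:listener}.

\section{Conclusions and Future Work}

Whether \ehsre{} can express liveness depends on which agents are present,
even if they take no part in the computation. With at most one bystander,
exactly three classes of $\omega$-regular requirements arise, and the class
can be read off the bystander's graph. With a listener, the logic subsumes
\ctlks{}.

Two cases remain open. Our listener has two distinguishable kinds of failure,
and we do not know whether loss alone suffices for
Theorem~\ref{t:listener}. We have also not classified teams of bystanders
that interact with one another. For such teams our elimination of common
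knowledge (Lemma~\ref{l:common}) does not apply.

\appendix

\section{Proof of Theorem~\ref{t:tri}: the definable cases}\label{a:upper}

\subsection{Parts (a) and (b)}

Let $\cL$ be a safety language, and let $r$ denote the finite prefixes of its
words. Every initial path extends to a run, so $[A]r$ defines $\op{A}\cL$.

Now let $\cB$ be a complete deterministic B\"uchi automaton for $\cL$, and let
$H$ be any bystander. For a state $q$, let $r_q$ denote the non-empty words
that, with their last letter removed, lead $\cB$ to $q$. Let $s_q$ denote the
words on which $\cB$, started in $q$, visits no accepting state. The formula
\[
 \mathit{avoid}=\bigvee_q\big(\naw{\bar A}(\init\wedge r_q)\wedge s_q\big)
\]
says that $\cB$, having read the history, visits no accepting state along the
body. We claim that
$IS\times H\models\naw{A}\naw{A}[\bar B]\hat K_h\,\mathit{avoid}$ iff $\cB$
rejects some trace of $IS$. The negation of this formula then defines
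$\op{A}\cL$.

If the formula holds, $\mathit{avoid}$ holds at intervals with arbitrarily
long bodies. Along a sufficiently long one, some pair of a configuration of
$IS$ and a state of $\cB$ repeats. This gives a run with a rejected trace.

Conversely, suppose that on a run $\rho$ the automaton visits no accepting
state from time $t$ on. Use $\naw{A}\naw{A}$ to choose any interval with a
history of length $t$. Given an extension of it, replace the $IS$-component of
the whole path by a prefix of $\rho$. The result is $\sim_h$-equivalent to
that extension and satisfies $\mathit{avoid}$.

\subsection{From finite sets to an infinite set}

Let $P$ be a family of finite subsets of $\mathbb N$. It is \emph{regular} if
the words over $\set{0,1}$ whose set of $1$-positions belongs to $P$ form a
regular language. Positions are counted from $0$. A \emph{limit} of $P$ is an
infinite set all of whose finite subsets belong to $P$.

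A word $w$ over $\set{0,1,\#}$ with at most two symbols $\#$ is divided by
them into at most three parts. For $S\subseteq\set{1,2,3}$, let $X_S(w)$ be
the set of positions of $w$ that hold a $1$ and lie in a part whose number is
in $S$. We write $X_{13}$ for $X_{\set{1,3}}$, and so on. With
$\Delta=\set{0,1}$, the \emph{shapes} $1$, $2$, $3$ and $4$ are the languages
\[
\Delta^*\#,\qquad\Delta^*\#\Delta^*1,\qquad\Delta^*\#\Delta^*\#,\qquad
\Delta^*\#\Delta^*\#\Delta^+ .
\]
Given formulas $\sh_1,\dots,\sh_4$ and $t_S$, put
\begin{align*}
\free&=\naw{\bar B}\big(\sh_3\wedge[\bar B](\sh_4\wedge t_{13}\Rightarrow t_{123})\big),\\
\more&=\naw{\bar B}(\sh_2\wedge\free),\\
\Phi&=\naw{\bar B}\big(\sh_1\wedge t_1\wedge\more\wedge[\bar B](\sh_2\wedge\free\Rightarrow\more)\big).
\end{align*}

\begin{lemma}\label{l:limit}
Let $P$ be regular and closed under subsets, and let $I_0$ be an interval.
Suppose that some extensions of $I_0$ are assigned a word over $\set{0,1,\#}$,
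which they are said to \emph{carry}, so that the following hold.
\begin{enumerate}[label=(\roman*)]
\item Every non-empty word is carried by an extension of $I_0$. If $J$ carries
$w$, the words carried by extensions of $J$ are exactly the words $ww'$ with
$w'$ non-empty.
\item An extension of $I_0$ satisfies $\sh_k$ iff it carries a word of shape $k$.
\item An interval carrying a word $w$ of one of the four shapes satisfies
$t_S$ iff $X_S(w)\in P$.
\end{enumerate}
Then $\Phi$ holds at $I_0$ iff $P$ has a limit.
\end{lemma}

\begin{proof}
For finite sets $X,Y$, say that $Y$ is \emph{free over} $X$, with
\emph{witness} $m$, if
\[
X\cup W\in P\ \Longrightarrow\ X\cup Y\cup W\in P
\qquad\text{for all finite }W\subseteq[m,\infty).
\]
Every larger number is then a witness too, and every subset of $Y$ is free
over $X$. Moreover:
\begin{quote}
$(*)$ If $Y$ is free over $X$ with witness $m$, and $\set{j}$ is free over $X$
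with $j\ge m$, then $Y\cup\set j$ is free over $X$.
\end{quote}
Indeed, let $W$ lie beyond both witnesses, with $X\cup W\in P$. Then
$X\cup\set j\cup W\in P$, and we apply the freeness of $Y$ to $\set j\cup W$.

Let $J$ carry a word $w$ of shape $2$. Then $\free$ holds at $J$ iff $X_2(w)$
is free over $X_1(w)$. For ``if'', extend $w$ with zeros beyond a witness and
append $\#$. For ``only if'', let $w'$ be the chosen word of shape $3$. The
set $X_2(w')$ contains $X_2(w)$ and is free over $X_1(w')=X_1(w)$ with witness
$|w'|$.

Suppose that $\Phi$ holds. We obtain a set $X\in P$ and, by repeated use of
$\more$, a strictly increasing chain $Y_1\subset Y_2\subset\cdots$ of sets
free over $X$. Taking $W=\emptyset$ gives $X\cup Y_k\in P$ for all $k$. Hence
$\bigcup_kY_k$ is a limit.

Conversely, let $Z$ be a limit and put $Z_k=Z\cap[0,k)$. Fix a deterministic
automaton witnessing that $P$ is regular. For $m\ge k$, let $q(k,m)$ be its
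state after the characteristic word of $Z_k$ of length $m$. Write
$k\approx k'$ if $q(k,m)=q(k',m)$ for some $m\ge k,k'$. The equality then
holds for all larger $m$, since only zeros are appended. So $\approx$ is an
equivalence relation with no more classes than the automaton has states.

Choose $k$ in an infinite class and let $X=Z_k$. For every $j\in Z$, the set
$\set j$ is free over $X$. To see this, take $k'>j$ and $m\ge k,k'$ with
$q(k,m)=q(k',m)$. If $W\subseteq[m,\infty)$ and $X\cup W\in P$, then
$Z_{k'}\cup W\in P$, and this set contains $X\cup\set j\cup W$.

Now take an interval carrying the characteristic word of $X$ followed by $\#$.
It satisfies $\sh_1\wedge t_1$. It satisfies $\more$, because we can write a
single further $1$ at a large position $j\in Z$. The same step works from any
extension satisfying $\sh_2\wedge\free$, by $(*)$. Hence $\Phi$ holds. \qed
\end{proof}

\subsection{Part (c)}

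As $H$ is not flat, some vertex $v$ has two successors in its strongly
connected component. So there are words $x,y\in V^+$ with different first
letters such that $vx$ and $vy$ are paths ending in $v$. The words
\[
 \kappa(0)=xxy,\qquad \kappa(1)=xyx,\qquad \kappa(\#)=yxx
\]
are distinct and have the same length $d$. Extend $\kappa$ to a morphism, and
fix a path $\pi$ from $v_0$ to $v$. An extension of the initial point
\emph{carries} $w$ if its $H$-track is $\pi\kappa(w)$. Condition (i) of
Lemma~\ref{l:limit} holds because $IS$ has no deadlocks. The formulas $\sh_k$
of condition (ii) are regular expressions.

Let $\cB$ be a complete nondeterministic B\"uchi automaton for the complement
of $\cL$. \emph{Block} $j$ consists of the $d$ positions starting at
$|\pi|+jd$. Let $P$ consist of the finite sets $X$ for which $\cB$ has a run,
on some trace of $IS$, that enters an accepting state in every block $j\in X$.

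The family $P$ is closed under subsets. It is regular: an automaton guesses a
path of $IS$ and a run of $\cB$, one block per input letter, and all such
finite guesses extend to infinite ones. By K\"onig's lemma, $P$ has a limit
iff $\cB$ accepts some trace of $IS$.

Let $r_S$ be a regular expression saying that the $H$-track is $\pi\kappa(w)$
for a word $w$ with at most two symbols $\#$, and that $\cB$ has a run on the
sequence of valuations that enters an accepting state in every block
$j\in X_S(w)$. It does not depend on $IS$. Put
$t_S=\hat K_h(\init\wedge r_S)$. Every initial path of $IS$ can be paired with
every initial path of $H$ of the same length, so condition (iii) holds. By
Lemma~\ref{l:limit}, $\neg\Phi$ defines $\op{A}\cL$ with $H$. \qed

\section{Proof of Theorems~\ref{t:tri} and~\ref{t:ctl}: the undefinable cases}\label{a:lower}

In all systems of this appendix, the local state of each agent of $\Ag$ is the
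whole configuration of $IS$. This allows us to remove common knowledge.

\begin{lemma}\label{l:common}
Fix $H$. Over the products $IS\times H$ with $IS$ as above, every formula is
equivalent to one whose only epistemic modalities are $K_0$ and $K_h$.
\end{lemma}

\begin{proof}
All relations $\sim_i$ with $i\in\Ag$ coincide, so only $C_{\set{0,h}}$ needs
attention. We show that it is equivalent to $(K_0K_h)^{|V|}K_0$.

Join $g\in G$ and $v\in V$ by an edge if $(g,v)$ is reachable. In that case,
any path from $g$ and any equally long path from $v$ form the body of an
interval. Let $I\sim_{\set{0,h}}I'$, and let their bodies start in $(g,v)$ and
$(g',v')$. Then $g$ and $g'$ are connected in our bipartite graph, by a walk
that passes through $V$ at least once and at most $|V|$ times.

Assign to the ends of this walk the $IS$-components of the two bodies. Assign
to every other vertex on it a path of the same length starting there, which
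exists as there are no deadlocks. Pairing consecutive paths gives a chain from
$I$ to $I'$ of the form $\sim_0,\sim_h,\dots,\sim_h,\sim_0$, with at most
$|V|$ steps $\sim_h$. Both relations are reflexive, so the claim follows. \qed
\end{proof}

\subsection{Ladders}

Fix non-empty words $u,a,b,c$ over $\Sigma$. We describe systems by graphs
whose vertices are labelled with these words. A vertex stands for a chain of
configurations spelling its word. An edge leads from the end of one chain to
the beginning of another, or of the same one.

There are two kinds of \emph{rows}. Their vertices are called \emph{columns}.
\begin{itemize}
\item The \emph{short row} has columns $0,1,2$, labelled $b,c,a$, and edges
$0\to1\to2\to2$. Column $0$ is both its entry and its exit.
\item The \emph{long row} of size $n$ has columns $0,\dots,2n$. Column $0$ is
labelled $b$ and the others are labelled $a$. There are edges $j\to j+1$ and a
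loop at every $j\ge1$. The entry is $0$ and the exit is $2n$.
\end{itemize}
Each argument below uses one kind of row throughout.

The \emph{open ladder} of size $n\ge1$ consists of rows numbered
$0,\dots,2n$, which have size $n$ if they are long. It has an edge from the
exit of row $i$ to the entry of row $i'$ whenever $i<i'$. The \emph{closed
ladder} of size $n$ has one more edge, from the exit of row $n$ to the entry
of row $n$. A \emph{ladder system} consists of a finite non-empty set of
ladders and an initial vertex, the \emph{root}. The root is labelled $u$ and
has an edge to the entry of row $0$ of each ladder.

A path in a ladder splits into \emph{visits} to rows, with a new visit
beginning whenever the path enters an entry vertex. The rows visited increase
strictly, except that row $n$ of a closed ladder may repeat.

Let $n\ge\tau\ge1$. An index $i\in[0,2n]$ is \emph{$\tau$-low} if $i<\tau$,
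\emph{$\tau$-high} if $2n-i<\tau$, and \emph{$\tau$-inner} otherwise. Its
\emph{$\tau$-class} records which case applies, together with $i$ in the first
case and $2n-i$ in the second. Note that $n$ is $\tau$-inner.

For a configuration $g$ in a ladder of size at least $\tau$, its
\emph{$\tau$-colour} $\chi_\tau(g)$ consists of:
\begin{itemize}
\item the $\tau$-class of its row;
\item the $\tau$-class of its column, or the column itself if rows are short;
\item its position in the chain of its vertex.
\end{itemize}
Each configuration of the root or of a smaller ladder has a colour of its own,
the same in every system containing it. There are finitely many
$\tau$-colours. A colour determines the valuation, and $\chi_\sigma(g)$
determines $\chi_\tau(g)$ whenever $\sigma\ge\tau$.

\begin{lemma}\label{l:transfer}
Let $\mu$ be a morphism from words of $\tau$-colours to a monoid with $m$
elements. Call the image of the colour word of a path its \emph{value}. Put
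$\sigma=\tau+m$. Let $g,g'$ lie in ladders of size at least $\sigma$, possibly
in different systems, with $\chi_\sigma(g)=\chi_\sigma(g')$. Then:
\begin{enumerate}[label=(\roman*)]
\item for each finite path starting in $g$, there is one starting in $g'$ with
the same value;
\item for each initial path ending in $g$, there is one ending in $g'$ with
the same value.
\end{enumerate}
\end{lemma}

\begin{proof}
Let the ladders have sizes $n$ and $n'$. In (ii), the part of the path in the
root is copied. We first assign rows of the second ladder to the visits, and
then route each visit through its row.

\smallskip\noindent\textbf{Rows.} Suppose that the row of $g$ is $\sigma$-high
in (i), or $\sigma$-low in (ii). Then the same holds for all rows of the path,
so none of them is row $n$. We use the rows with the same $\sigma$-classes.

Otherwise, suppose that more than $m$ visits other than the first are to
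$\tau$-inner rows. The prefixes preceding two of these visits have the same
value, and we delete the visits between the ends of these prefixes. This
preserves the value, the first visit and the last visit. Repeat until at most
$m$ such visits remain.

Assign the row of $g'$ to the first visit in (i), and to the last visit in
(ii). Visits to $\tau$-low and $\tau$-high rows keep their $\tau$-classes. For
the remaining visits use, in increasing order, rows from
$(2n'-\sigma,2n'-\tau]$ in (i) and from $[\tau,\sigma)$ in (ii). Each of these
ranges consists of $m$ rows, all $\tau$-inner. The first lies above the row of
$g'$ in (i), and the second lies below it in (ii). So the assigned rows
increase strictly.

\smallskip\noindent\textbf{Columns.} Visits to short rows are copied. Consider
a visit to a long row. If it starts in a $\sigma$-high column in (i), or ends
in a $\sigma$-low column in (ii), copy it preserving $\sigma$-classes.

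In all other cases, copy its parts in $\tau$-low and $\tau$-high columns
preserving $\tau$-classes. It remains to route its stretch in $\tau$-inner
columns, if there is one. The first column of the new stretch is prescribed:
it is $\tau$, or the column of $g'$. If the path ends within the stretch in
(i), stay on the loop of that column. Otherwise the last column is prescribed
too: it is $2n'-\tau$, or the column of $g'$. The original stretch then
traverses $k\ge\sigma-\tau=m$ complete vertices, each of the same value $e$.
Since $e^k=e^{k+m!}$, we may lengthen it until it can cover the required
distance, and spend the surplus on a loop. \qed
\end{proof}

The \emph{$\tau$-code} of an interval of $IS\times H$ has one letter
$(\chi_\tau(g),v,\varepsilon)$ for each position $(g,v)$ of its path. Here
$\varepsilon=0$ in the history and $\varepsilon=1$ in the body. The next lemma
is the only place where flatness is used.

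\begin{lemma}\label{l:flat}
Let $H$ be flat, let rows be long, and let $\mu$ be a morphism from words over
the alphabet of $\tau$-codes to a finite monoid. There is $\sigma\ge\tau$ with
the following property. For every interval whose path enters a ladder of size
at least $\sigma$, there is one whose path enters the open ladder of size
$\sigma$ and which has the same $H$-track, the same length of history, and a
$\tau$-code with the same image under $\mu$.
\end{lemma}

\begin{proof}
Let the monoid have $m$ elements, and put
\[
k=|V|,\qquad d=|a|\cdot k!\cdot m!,\qquad M=(k+1)(md+1),\qquad\sigma=\tau+M.
\]
In this proof ``inner'' means $\tau$-inner. Divide the path into at most $k+1$
\emph{zones}, in each of which the bit $\varepsilon$ and the strongly
connected component of the vertex of $H$ are constant. As $H$ is flat, the
$H$-track has period $k!$ within each zone.

Consider a visit to an inner row that lies within one zone and is not the last
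visit. It crosses all inner columns, and there are at least $d$ of them. Its
\emph{cut} is the length of the prefix of the path that ends when the visit
leaves the last inner column. The $d$ letters of the code preceding the cut
form a word $z^{m!}$ with $|z|=|a|\cdot k!$. The image of this word is
idempotent.

Suppose that there are more than $M$ visits to inner rows. At most $k+1$ of
them have no cut, so more than $md$ visits with a cut lie in one zone. Two of
these have cuts $x<y$ such that $x\equiv y\pmod d$ and the prefixes of the
code of lengths $x$ and $y$ have the same image $s$.

Change the path of $IS$ as follows. At $x$, stay on the loop of the current
vertex for $y-x$ further positions. Then finish the current row as the later
visit finished its row, and continue along the original path. The edge needed
to continue exists: either the next row is higher than the current one, or it
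is the very edge that the original path used.

The code changes only between $x$ and $y$. There it becomes a power of the
word $z^{m!}$ preceding $x$. As $\mu(z^{m!})$ is idempotent, we have
$s\cdot\mu(z^{m!})=s$. So the image of the code is unchanged, and there are
fewer visits. Repeating this, we obtain a path with at most $M$ visits to
inner rows.

The open ladder of size $\sigma$ has at least $M$ inner rows, and it has no
more inner columns than the original ladder. Using the loops, we can therefore
reproduce the colour word of this path in it exactly. \qed
\end{proof}

\subsection{Formulas on ladder systems}

We treat three settings together.
\begin{enumerate}[label=\Roman*.,leftmargin=2.5em]
\item Rows are short, $H$ has one vertex, and formulas do not mention $h$.
This is the case without a bystander.
\item Rows are long and $H$ is flat.
\item Rows are short and $H$ is arbitrary.
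\end{enumerate}

A \emph{stage} is a pair $(F,\tau)$ with $\tau\ge1$ and $F\subseteq[1,\tau)$.
The class $\cS(F,\tau)$ consists of the ladder systems in which:
\begin{itemize}
\item the ladders of size less than $\tau$ are exactly the open ladders with
sizes in $F$;
\item there is a ladder of size at least $\tau$, and in setting III a closed
one.
\end{itemize}
A stage $(F',\tau')$ \emph{refines} $(F,\tau)$ if $\tau'\ge\tau$ and
$F'\cap[1,\tau)=F$. In that case $\cS(F',\tau')\subseteq\cS(F,\tau)$.

A formula is \emph{settled} at $(F,\tau)$ if there is a single regular
language $R$ such that, for all $IS\in\cS(F,\tau)$, the formula holds at an
interval of $IS\times H$ iff its $\tau$-code is in $R$. A settled formula
remains settled at every refinement, because the finer code determines the
coarser one letter by letter.

\begin{lemma}\label{l:settle}
In each setting, for every formula $\varphi$ and every stage, there is a
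refinement at which $\varphi$ is settled. In settings I and III it can be
chosen with the same set $F$.
\end{lemma}

\begin{proof}
We apply Lemma~\ref{l:common} and use induction on $\varphi$. Atoms are
settled at every stage. For negation, complement the language. For
conjunction, settle the conjuncts one after the other and intersect.

Otherwise $\varphi$ is a modality applied to some $\psi$. We may assume that
$\psi$ is settled at $(F,\tau)$, by the language of a deterministic automaton
$\cD$.

\smallskip\noindent\textbf{Case 1.} $\varphi$ is $\naw{B}\psi$, $\naw{E}\psi$
or $\naw{\bar E}\psi$. These modalities truncate the code or move the boundary
between the bits $0$ and $1$. An automaton can guess the change and simulate
$\cD$.

\smallskip\noindent\textbf{Case 2.} $\varphi$ is $\naw{\bar B}\psi$ or
$\hat K_0\psi$. For a configuration $g$ of $IS$, define two sets of pairs
$(q,v)$, where $q$ is a state of $\cD$ and $v\in V$.
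\begin{itemize}
\item $(q,v)\in\mathit{Fut}(g)$ if there are paths $gg_1\dots g_k$ and
$vv_1\dots v_k$, with $k\ge1$, such that $\cD$ accepts
$(\chi_\tau(g_1),v_1,1)\dots(\chi_\tau(g_k),v_k,1)$ from $q$.
\item $(q,v)\in\mathit{Past}(g)$ if some interval whose body starts in $(g,v)$
has a history whose code leads $\cD$ to $q$.
\end{itemize}
For fixed $(q,v)$, the first condition says that some path from $g$ has its
colour word in a certain regular language. The second says the same about some
initial path ending in $g$. These languages depend only on $\cD$, $H$, $q$ and
$v$. Let $\mu$ recognise all of them, and take $\sigma$ from
Lemma~\ref{l:transfer}.

Throughout $\cS(F,\sigma)$, both sets depend only on $\chi_\sigma(g)$. For $g$
in a ladder of size at least $\sigma$, this is Lemma~\ref{l:transfer}. For $g$
in a smaller ladder, the relevant paths are the same in every system. So are
the initial paths ending in the root. Finally, a path from the root either
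stays in the part common to all the systems or enters a ladder of size at
least $\sigma$. Each system has such a ladder, and the first configurations of
all such ladders have the same $\sigma$-colour. By
Lemma~\ref{l:transfer}(i), they contribute the same values.

Now $\naw{\bar B}\psi$ holds at an interval ending in $(g,v)$ iff
$(q,v)\in\mathit{Fut}(g)$, where $q$ is the state of $\cD$ after the
$\tau$-code. Next, let $g_1\dots g_k$ be the $IS$-component of the body. Then
$\hat K_0\psi$ holds iff there are $(q,v_1)\in\mathit{Past}(g_1)$ and a path
$v_1\dots v_k$ such that $\cD$ accepts
$(\chi_\tau(g_1),v_1,1)\dots(\chi_\tau(g_k),v_k,1)$ from $q$. Both are regular
conditions on the $\sigma$-code. So $\varphi$ is settled at $(F,\sigma)$.

\smallskip\noindent\textbf{Case 3.} $\varphi=\hat K_h\psi$. Let $T(IS)$ be the
set of $H$-tracks of bodies of intervals satisfying $\psi$. For each
$IS\in\cS(F,\tau)$ this is a homomorphic image of a regular set of codes, so
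it is regular. The formula $\varphi$ holds iff the $H$-track of the body is in
$T(IS)$. It therefore suffices to make $T(IS)$ independent of $IS$.

In setting II, apply Lemma~\ref{l:flat} to the transition monoid of $\cD$, and
pass to the stage $(F\cup\set\sigma,\sigma+1)$. Every member of $T(IS)$ is now
witnessed within the root and the open ladders with sizes in
$F\cup\set\sigma$. These are common to all systems of the class, and the truth
of $\psi$ depends only on the $\tau$-code.

In setting III no refinement is needed. A closed ladder of size $n\ge\tau$
reproduces the $\tau$-colour word of any initial path into any ladder of size
at least $\tau$: it makes all visits to inner rows in row $n$. So all systems
of $\cS(F,\tau)$ have the same set of $\tau$-codes, and hence the same set
$T(IS)$. \qed
\end{proof}

Apply the lemma to the stage $(\emptyset,1)$. The initial point has the same
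code in all ladder systems, so we obtain the following.

\begin{corollary}\label{c:same}
In each setting, for every formula there is a stage $(F,\tau)$ such that the
formula has the same truth value in $IS\times H$ for all $IS\in\cS(F,\tau)$.
In settings I and III we can take $F=\emptyset$.
\end{corollary}

\subsection{The three lower bounds}

\textbf{Theorem~\ref{t:tri}(a).} Suppose that $\cL$ is not a safety language.
The words outside $\cL$ all of whose prefixes can be continued into $\cL$ form
a non-empty $\omega$-regular set. It contains a word $ub^\omega$ with $u,b$
non-empty. By lengthening $u$ and replacing $b$ with a power, we may assume
that $u$ and $ub$ lead to the same state of a deterministic Muller automaton
for $\cL$. The continuations of $u$ into $\cL$ include an ultimately periodic
word $ca^\omega$ with $c,a$ non-empty. Thus $ub^*ca^\omega\subseteq\cL$ and
$ub^\omega\notin\cL$.

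Use setting I with these words. The system whose only ladder is the open
ladder of size $\tau$ satisfies $\op{A}\cL$. The one with the closed ladder
does not. Both are in $\cS(\emptyset,\tau)$, so by Corollary~\ref{c:same} no
formula defines $\op{A}\cL$.

\smallskip\noindent\textbf{Theorem~\ref{t:tri}(b).} Take a deterministic
Muller automaton for $\cL$. A \emph{loop} is the set of states of a non-empty
closed walk reachable from the initial state. By Landweber's
theorem~\cite{Lan69}, $\cL$ is recognised by a deterministic B\"uchi automaton
iff every loop containing an accepting loop is accepting.

If this fails, take an accepting loop $Q$, a rejecting loop $Q'\supset Q$, and
a state $q\in Q$. Let the non-empty word $u$ lead to $q$. Let $a$ and $b$ lead
from $q$ to $q$ through exactly the states of $Q$ and of $Q'$, respectively.
Then $u$ followed by an infinite product of factors $a$ and $b$ belongs to
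$\cL$ iff $b$ is used finitely often.

Use setting II with these words. A ladder system satisfies $\op{A}\cL$ iff all
its ladders are open. Every class $\cS(F,\tau)$ contains systems with and
without a closed ladder. By Corollary~\ref{c:same}, $\op{A}\cL$ is not
definable with a flat bystander.

\smallskip\noindent\textbf{Theorem~\ref{t:ctl}.} Use setting III with the
one-letter words $u=b=\emptyset$ and $a=c=\set p$. A ladder system satisfies
$\op{EXAF}p$ iff it has an open ladder. The class $\cS(\emptyset,\tau)$
contains the system with only the closed ladder of size $\tau$, and also the
system with both ladders of size $\tau$. Corollary~\ref{c:same} gives the
result. \qed

\section{Proof of Theorem~\ref{t:listener}}\label{a:listener}

By induction on $\theta$, we construct $\theta^\sharp$ so that it holds at a
point with configuration $(g,c)$ iff $\theta$ holds at $g$ in $IS$. Variables,
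Boolean connectives, $K_i$ and $C_\Gamma$ are translated as themselves. This
is correct because the epistemic relations relate points only to points, and
the agents of $\Ag$ ignore $c$.

It remains to translate $\op{E}\psi$, where $\psi$ is an LTL formula over
state formulas $\theta_1,\dots,\theta_k$ that have already been translated.

\smallskip\noindent\textbf{Step 1: reduction to delivered reports.} It
suffices to construct, for every such $\psi$, a formula $e_\psi$ that is
correct at points satisfying $\ok$. Indeed, unfolding $\psi$ by one step gives
an equivalent formula $\bigvee_\nu(\nu\wedge\op{X}\psi_\nu)$. Here $\nu$
ranges over the conjunctions fixing the truth values of
$\theta_1,\dots,\theta_k$, and each $\psi_\nu$ is an LTL formula over the same
state formulas. We put
\[
(\op{E}\psi)^\sharp=\bigvee_\nu\big(\nu^\sharp\wedge\naw{N}(pi\wedge\ok\wedge e_{\psi_\nu})\big).
\]

\noindent\textbf{Step 2: normal form.} At the first position of an infinite
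word, every LTL formula is equivalent to a finite disjunction of formulas
$\op{GF}\alpha\wedge\op{FG}\beta$, where the only temporal operators in
$\alpha$ and $\beta$ are $\op{Y}$ (previous) and $\op{S}$
(since)~\cite{LPZ85,MP90}. As $\op{E}$ distributes over disjunction, we may
assume that $\psi$ is one such formula. We replace $\alpha$ by
$\alpha\vee\op{Y}\alpha$, which does not change the meaning of $\psi$. Now, if
$\alpha$ holds infinitely often, it holds at infinitely many even positions.

\smallskip\noindent\textbf{Step 3: past formulas.} Define a translation
${}^\circ$ that commutes with Boolean connectives, by
\begin{align*}
\theta_i^\circ&=\theta_i^\sharp,\\
(\op{Y}\gamma)^\circ&=\neg\ok\wedge\naw{\bar N}(pi\wedge\gamma^\circ),\\
(\gamma\,\op{S}\,\delta)^\circ&=\naw{\bar A}\big(\first(\delta^\circ)\wedge[E]\,\first(\gamma^\circ\wedge\neg\ok)\big).
\end{align*}
Consider a point with an $\ok$-point at or before it, and the path that leads
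to it from the latest such point. By induction on $\gamma$, the formula
$\gamma^\circ$ holds at the point iff $\gamma$ holds at the end of this path.
The conjuncts $\neg\ok$ prevent the evaluation from moving beyond the start of
the path.

\smallskip\noindent\textbf{Step 4: applying Lemma~\ref{l:limit}.} Let $I_0$ be
a point with configuration $(g,\ok)$. Put
\[
\kappa(0)=\lost\;\lost,\qquad\kappa(1)=\lost\;\bad,\qquad\kappa(\#)=\bad\;\bad.
\]
An extension of $I_0$ \emph{carries} $w$ if the second components along its
body spell $\ok\,\kappa(w)$. Conditions (i) and (ii) of Lemma~\ref{l:limit}
hold, with regular expressions as the formulas $\sh_k$.

Let $P$ consist of the finite sets $X$ for which some infinite path of $IS$
from $g$ satisfies $\alpha$ at every position $2j+2$ with $j\in X$, and
$\beta$ at every position from the first of these to the last. The family $P$
is closed under subsets. It is regular, because a finite automaton can guess a
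path and evaluate past formulas along it.

If a path from $g$ satisfies $\psi$, then the sufficiently large $j$ with
$\alpha$ at position $2j+2$ form a limit of $P$. Conversely, let $Z$ be a
limit. There are arbitrarily long paths from $g$ that, as far as they go,
satisfy $\alpha$ at the positions $2j+2$ with $j\in Z$, and $\beta$ from the
first of these on. By K\"onig's lemma there is an infinite one, and it
satisfies $\psi$. So $P$ has a limit iff $\op{E}\psi$ holds at $g$.

Let $m_S$ be a regular expression saying that the second components spell
$\ok\,\kappa(w1)$ for some $w$, where the final $1$ lies in a part whose
number is in $S$. Put
\[
t_S=\hat K_\ell\,[B]^=\Big(m_S\Rightarrow\big(\last(\alpha^\circ)\wedge
[B]^=(\naw{B}^=m_S\Rightarrow\last(\beta^\circ))\big)\Big).
\]
Let $J$ carry $w$. The bodies of the intervals $\sim_\ell$-equivalent to $J$
all have second components $\ok\,\kappa(w)$. Their first components are
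exactly the paths of that length from $g$. By Step 3, and since finite paths
extend to infinite ones, $t_S$ holds at $J$ iff $X_S(w)\in P$. This is
condition (iii).

The resulting formula $\Phi$ depends on neither $IS$ nor $g$. By
Lemma~\ref{l:limit} we can take $e_\psi=\Phi$. \qed

\end{document}
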